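# Counting the branches of weighted-least-squares covariance paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ning interpolates between two $n\times n$ covariance matrices by steering a linear system with noise level $\sigma$. The cost is a weighted square of the system matrix, whose skew part has weight $\epsilon>0$. Experiments with $n=2$ show several locally optimal paths, and we ask how many there are. For $n\ge3$, generic endpoints and small $\epsilon(1+\sigma^4)$, there are exactly $2^n$. The number of stationary paths of each Morse index is eventually a coefficient of an explicit rational function that depends only on $n$. The same counts hold for every $\epsilon$ and $\sigma$ when the terminal covariance is a high power of a generic $P_1\ge I$. For fixed $\sigma$ and almost all endpoints, the total number of branches is asymptotic to a constant times $\epsilon^{-\lfloor n/2\rfloor}$ as $\epsilon\to0$. For $n=2$, asymptotically half of them are locally optimal. Finally, strong noise restores uniqueness, and we find the exact large-noise threshold for the worst orientation of the endpoints.

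## I. Introduction

Let $d\boldsymbol x_t=A_t\boldsymbol x_t\,dt+\sigma\,d\boldsymbol w_t$ be a linear system in $\mathbb R^n$, $n\ge2$, driven by a standard Wiener process with $\sigma\ge0$. Its covariance obeys
$$\dot P_t=A_tP_t+P_tA_t'+\sigma^2I.\tag{1}$$
Ning [1] proposed to join two positive definite matrices $P_0,P_1$ by minimizing
$$\int_0^1\big(|A_{t,\rm s}|^2+\epsilon|A_{t,\rm a}|^2\big)\,dt,\tag{2}$$
where $A_{t,\rm s}$ and $A_{t,\rm a}$ are the symmetric and skew parts of $A_t$. The stationarity conditions are (1) and
$$\dot\Pi_t=-\Pi_tA_t-A_t'\Pi_t,\qquad A_t=-\tfrac12(\Pi_tP_t+P_t\Pi_t)+\tfrac1{2\epsilon}[P_t,\Pi_t].\tag{3}$$
We call a solution with the prescribed endpoints an *extremal*. Let $E(P)$ be the least value of (2) among the $A_t$ that produce a given path. The extremals are the critical points of $E$ on $H^1$ paths with fixed endpoints. The terms *index*, *nondegenerate* and *locally optimal* refer to $E$.

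A planar example in [1] lists infinitely many rotating paths at $\epsilon=0$ and follows two of them numerically to $\epsilon>0$. This raises the question of how many extremals there are, and how many of them are locally optimal. Put
$$\beta=\frac{\epsilon}{1+\epsilon},\qquad \tau=\beta(1+\sigma^4),\qquad r=\lfloor n/2\rfloor .$$
For generic endpoints, the number of branches of extremals is of order $1+\tau^{-r}$, uniformly in $\epsilon$ and $\sigma$. In the plane, about half of them are locally optimal when $\tau$ is small. Our main result is that the plane is exceptional: for $n\ge3$, generic endpoints and small $\tau$, exactly $2^n$ are locally optimal.

Section II studies the noisy Fisher–Rao cost when one endpoint is rotated. Section III reduces (3) to an equation for one skew matrix. Section IV counts the extremals of each index, and Section V counts all extremals and treats uniqueness. Section VI returns to Ning's example, and Section VII discusses related work.

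We write $|X|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\|X\|$ for the spectral norm. The Fisher–Rao norm is $|\Delta|_P=|P^{-1/2}\Delta P^{-1/2}|$. We choose coordinates so that
$$P_0=\operatorname{diag}(a_1,\dots,a_n),\qquad P_1=U\Lambda U',\qquad U\in SO(n),$$
with the diagonals of $P_0$ and $\Lambda$ in decreasing order.

The *angles* $\theta_1\ge\dots\ge\theta_r\ge0$ of a skew matrix are defined by its eigenvalues $\pm i\theta_j$. The angles $\pi\ge\phi_1\ge\dots\ge\phi_r\ge0$ of a rotation are defined by its eigenvalues $e^{\pm i\phi_j}$. For $n=3$ we set $\theta_2=\phi_2=0$. A rotation or skew matrix is *regular* if the skew matrices commuting with it form a space of dimension $r$.

## II. Information-geometry based paths with a rotated endpoint

After the system matrix is eliminated, the information-geometry cost of [1] is
$$E_0(Q)=\frac14\int_0^1|\dot Q_t-\sigma^2I|_{Q_t}^2dt=\frac14\int_0^1\big(|\dot Q_t|_{Q_t}^2+\sigma^4\operatorname{tr}Q_t^{-2}\big)dt+\frac{\sigma^2}2\Big[\operatorname{tr}Q_t^{-1}\Big]_0^1.\tag{4}$$
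Its critical points solve [1, Prop. 2]
$$\dot Q=-2Q\Gamma Q+\sigma^2I,\qquad\dot\Gamma=2\Gamma Q\Gamma,\tag{5}$$
or equivalently
$$\ddot Q=\dot QQ^{-1}\dot Q-\sigma^4Q^{-1}.\tag{6}$$
The inverse $M=Q^{-1}$ satisfies $\ddot M=\dot MM^{-1}\dot M+\sigma^4M^3$. For a fixed $\boldsymbol v\ne0$, the Cauchy–Schwarz inequality therefore gives
$$\frac{d^2}{dt^2}\log\boldsymbol v'Q\boldsymbol v\ge-\sigma^4\frac{\boldsymbol v'Q^{-1}\boldsymbol v}{\boldsymbol v'Q\boldsymbol v},\qquad \frac{d^2}{dt^2}\log\boldsymbol v'Q^{-1}\boldsymbol v\ge0.\tag{7}$$

### A. On the critical rotations

We begin with a standard convexity argument.

**Proposition 1.** *For positive definite $Q_0,Q_1$, the functional $E_0$ has exactly one critical path. It is the global minimizer, its Hessian is coercive, and it depends analytically on $(Q_0,Q_1,\sigma)$.*

*Proof.* The Fisher–Rao manifold is complete, simply connected and nonpositively curved [3, Ch. 6]. Along the geodesic $Q^{1/2}e^{sB}Q^{1/2}$, the second derivative of $\operatorname{tr}Q^{-2}$ at $s=0$ is
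$$|Q^{-1}B+BQ^{-1}|^2\ge4\|Q\|^{-2}|B|^2 .$$
Thus (4) is convex under pointwise geodesic interpolation of paths with the same endpoints. A minimizer exists by the direct method, and every critical path is a minimizer. The second variation is
$$\frac12\int_0^1\big(|\nabla_tY|_{Q_t}^2+\langle\mathcal K_tY,Y\rangle_{Q_t}\big)dt,\qquad \mathcal K_t\ge2\sigma^4\|Q_t\|^{-2}.\tag{8}$$
Here $\mathcal K_t$ is the sum of the nonnegative curvature term and the Hessian of $\frac12\sigma^4\operatorname{tr}Q^{-2}$. This form is coercive, so the minimizer is unique. No nonzero Jacobi field vanishes at both ends, so the analytic shooting map $\Gamma_0\mapsto Q_1$ has invertible derivative. This gives analytic dependence. ∎

Let $c(Q_0,Q_1)$ be the minimum. For $R\in SO(n)$, take $Q_0=P_0$ and $Q_1=R'P_1R$, and define
$$F(R)=c(P_0,R'P_1R),\qquad \mu(R)=[Q_0,\Gamma_0].$$
By (5), $[Q_t,\Gamma_t]$ is constant. Since $\partial c/\partial Q_1=-\Gamma_1$, every skew $\eta$ satisfies
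$$\frac d{ds}F(Re^{s\eta})\Big|_{s=0}=-\operatorname{tr}\big(\Gamma_1[Q_1,\eta]\big)=-\langle\mu(R),\eta\rangle.\tag{9}$$

Suppose that $P_0$ and $P_1$ have simple spectra. Then $C'P_1C$ is a diagonal matrix $\operatorname{diag}(z_i)$ for exactly $2^{n-1}n!$ rotations $C$. These are the matrices $US$, where $S$ is a signed permutation matrix of determinant one. Let $\operatorname{inv}(C)$ be the number of pairs $i<j$ with $z_i<z_j$.

We call a function on $SO(n)$ a *sorting function* if these $C$ are its only critical points and each is nondegenerate of index $\operatorname{inv}(C)$. The classical example is $-\operatorname{tr}(P_0R'P_1R)$ [4].

**Proposition 2.** *If the spectra are simple, then $F$ is a sorting function for every $\sigma\ge0$.*

*Proof.* If $\mu(R)=0$, then $\Gamma_0$ is diagonal, and (5) keeps $Q_t$ diagonal. Conversely, if $Q_1$ is diagonal, the unique critical path consists of $n$ scalar solutions, so $\mu(R)=0$.

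At diagonal endpoints, the linear map $\delta Q_1\mapsto\delta\Gamma_0$ is invertible and commutes with conjugation by every $\operatorname{diag}(\pm1)$. It therefore multiplies each off-diagonal entry by a number $-k_{ij}\ne0$. These numbers are continuous on the connected set of all diagonal endpoints and noise levels. For $\sigma=0$ and $Q_0=I$ we have $\Gamma_0=-\frac12\log Q_1$. Hence $k_{ij}>0$ everywhere.

Taking $\delta Q_1=[Q_1,\eta]$ and using (9), we obtain
$$\operatorname{Hess}F(\eta)=\sum_{i\ne j}k_{ij}(a_i-a_j)(z_i-z_j)\eta_{ij}^2.\tag{10}$$
This proves the claim. ∎

Formula (10) also holds at diagonal endpoints with repeated eigenvalues.

### B. Two limiting cases

**Proposition 3.**

*(a) For any endpoints, $(1+\sigma^4)\mu(R)$ extends analytically in $(R,\sigma^{-2})$ to $\sigma=\infty$, where it equals $-\frac{\pi^2}2[P_0,R'P_1R]$. Consequently $(1+\sigma^4)F\to-\frac{\pi^2}2\operatorname{tr}(P_0R'P_1R)$ in $C^2$, up to additive constants.*

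*(b) Let the spectra be simple and $P_1\ge I$. Fix $\sigma$ and replace $P_1$ by $P_1^\lambda$. As $\lambda\to\infty$, the functions $F/\lambda$ converge in $C^2$, up to additive constants, to a sorting function.*

*Proof.* (a) Replacing $(Q,\Gamma)$ by $(\sigma^{-2}Q,\sigma^2\Gamma)$ preserves $\mu$ and sets the noise level to one. So we study (5) with $\sigma=1$ and endpoints near zero.

Equation (6) is reversible in time. We solve (5) on $[0,\frac12]$ from $(Q_0,\Gamma_0)$ and from $(Q_1,\Gamma^*)$, and require equal positions and opposite velocities at time $\frac12$. The initial value $(0,\omega^2I/4)$ gives
$$Q_t=\frac{\sin\omega t}{\omega}I,\qquad\Gamma_t=\frac{\omega^2}{4\cos^2(\omega t/2)}I .$$
Thus the matching conditions hold at $Q_0=Q_1=0$ with $\omega=\pi$.

The linearization about this solution acts on each matrix entry as it does in the scalar case. There the $\omega$-derivative of position and velocity at time $\frac12$ is $(-\pi^{-2},-\frac12)$. This vector is independent of its reflection $(-\pi^{-2},\frac12)$. By the implicit function theorem, $\Gamma_0$ is analytic in $(Q_0,Q_1)$ near zero.

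For small positive definite endpoints, each half of the path increases on $[0,\frac14]$ and stays near $\pi^{-1}\sin(\pi t)I$ on $[\frac14,\frac12]$. The joined path is therefore positive definite, and it is the path of Proposition 1.

Differentiating the scalar relations $Q_1=\sin\omega/\omega$ and $\Gamma_0=\omega^2/4$ at $\omega=\pi$ gives
$$\Gamma_0=\tfrac{\pi^2}4I+\alpha Q_0-\tfrac{\pi^2}2Q_1+O(|Q_0|^2+|Q_1|^2)$$
for some scalar $\alpha$. Substitute $Q_0=\sigma^{-2}P_0$ and $Q_1=\sigma^{-2}R'P_1R$, and take the commutator with $Q_0$. This proves (a).

(b) Put $X=\log\Lambda=\operatorname{diag}(x_i)$ and $x_{n+1}=0$. Then $F(R)=c(Q_0,e^{\lambda X})$ with $Q_0=U'RP_0R'U$. The Busemann function of the ray $e^{sX}$, scaled to have slope $|X|$, is
$$b(Q)=\sum_{k=1}^n(x_k-x_{k+1})\log\det(Q^{-1})_{[k]},$$
where $[k]$ denotes the leading $k\times k$ block. We show that the gradient and Hessian of $\lambda^{-1}c(\cdot,e^{\lambda X})$ converge locally uniformly to those of $b/2$.

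By (7), $\|Q_t^{-1}\|$ is bounded independently of $\lambda$. By (6), so is the covariant acceleration of $Q_t$. The distance $D(t)$ from $Q_t$ to the geodesic with the same endpoints thus satisfies $\ddot D\ge-\text{const}$ weakly, and $D(0)=D(1)=0$. The two initial velocities therefore differ by $O(1)$, so $\dot Q_0/\lambda\to-\nabla b$. Since the Fisher–Rao gradient of $c$ in $Q_0$ is $-\frac12(\dot Q_0-\sigma^2I)$, the gradients converge.

In the time $s=\lambda t$, the coefficient $\sigma^4$ in (6) becomes $\sigma^4/\lambda^2$. The paths converge in $C^1$ on bounded intervals to a geodesic ray. In a parallel frame, $\lambda^{-2}\mathcal K$ converges there to a constant nonnegative operator.

Up to $O(1/\lambda)$, the Hessian of $c/\lambda$ in a direction $V$ is the minimum of the rescaled form (8) on $[0,\lambda]$, subject to $Y(0)=V$ and $Y(\lambda)=0$. This minimum lies between the minima on $[0,T]$ with free and with zero terminal value. On an eigenspace of the limiting operator with eigenvalue $k^2$, the coefficients of these two forms differ by
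$$\tfrac12k(\coth kT-\tanh kT)\le 1/(2T).$$
Letting $\lambda\to\infty$ and then $T\to\infty$ proves convergence of the Hessians. This step adapts the classical argument for horospheres [5].

It remains to examine $b$ on the orthogonal orbit of $P_0$; compare [6]. At a critical point $Q$, the initial velocity $V$ of the ray commutes with $Q$. The ray is then $\exp(\log Q+sQ^{-1}V)$, and it stays at bounded distance from $e^{sX}$. The Fisher–Rao distance dominates the distance between logarithms [3, Ch. 6], so $Q^{-1}V=X$. Hence $Q$ commutes with $X$ and is diagonal. Conversely, at $Q=\operatorname{diag}(q_i)$,
$$b(e^\eta Qe^{-\eta})=b(Q)+\sum_{i<j}(x_i-x_j)\Big(\frac{q_i}{q_j}-1\Big)\eta_{ij}^2+O(|\eta|^3).$$
This gives nondegeneracy and the required indices. ∎

## III. Weighted-least-squares based extremals

Ning [1] showed that an extremal simplifies in a uniformly rotating frame. We need a variational form of this observation that also preserves indices. The underlying identity says that the metric defined by (2) is a Cheeger deformation [7] of the Fisher–Rao metric.

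For paths $R_t$ in $SO(n)$ with $R_0=I$ and free terminal point, and for skew $\Omega$, put
$$G(R)=\beta\int_0^1|\dot R_t|^2dt+F(R_1),\qquad\Phi(\Omega)=\beta|\Omega|^2+F(e^\Omega).$$

**Proposition 4.** *The extremals correspond bijectively to the critical paths of $G$. The correspondence preserves index, nullity, and local and global optimality. The critical paths of $G$ are $R_t=e^{t\Omega}$, where*
$$2\beta\Omega=\mu(e^\Omega).\tag{11}$$
*The associated extremal is $P_t=e^{t\Omega}Q_te^{-t\Omega}$, where $Q_t$ is the path of Proposition 1 from $P_0$ to $e^{-\Omega}P_1e^\Omega$. It has $A_{t,\rm a}=\Omega/(1+\epsilon)$.*

*Proof.* Let $\Delta$ be symmetric, and work in an eigenbasis of $P$ with eigenvalues $\ell_i$. The constraint $AP+PA'=\Delta$ reads
$$(A_{\rm s})_{ij}(\ell_i+\ell_j)+(A_{\rm a})_{ij}(\ell_j-\ell_i)=\Delta_{ij}.$$
Minimizing entry by entry gives
$$\min_A\big(|A_{\rm s}|^2+\epsilon|A_{\rm a}|^2\big)=\sum_{i,j}\frac{\Delta_{ij}^2}{4\ell_i\ell_j+(\ell_i-\ell_j)^2/\beta}=\min_{K'=-K}\Big(\tfrac14|\Delta-[K,P]|_P^2+\beta|K|^2\Big).$$

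Parametrize the paths $R$ by $K=\dot RR'\in L^2$, and consider
$$\mathcal J(P,R)=E_0(R'PR)+\beta\int_0^1|\dot R|^2dt=\int_0^1\Big(\tfrac14|\dot P-\sigma^2I-[K,P]|_P^2+\beta|K|^2\Big)dt .$$
For fixed $P$, this is a coercive quadratic function of $K$ with minimum $E(P)$. For fixed $R$, Proposition 1 gives a unique critical $P$. It is a global minimizer with coercive Hessian and value $G(R)$.

In both cases the partial minimizer depends smoothly on the other variable. Hence the critical points, local minima and global minima of $\mathcal J$ correspond to those of $E$, and also to those of $G$. At a critical point, the Hessian of $\mathcal J$ is the direct sum of a coercive form and the Hessian of the reduced functional. So indices and nullities agree.

A critical path of $G$ is a geodesic $e^{t\Omega}$, and by (9) its terminal condition is (11). Finally, $-\Pi$ is the derivative of the Lagrangian with respect to $\dot P$, so $\Pi_t=e^{t\Omega}\Gamma_te^{-t\Omega}$. Then (3) and (11) give $A_{t,\rm a}=\mu/(2\epsilon)=\Omega/(1+\epsilon)$. ∎

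From now on we identify an extremal with $\Omega$. A global minimizer always exists, because $\Phi$ is coercive and $\min G=\min\Phi$.

Let $\alpha$ run over the numbers $\theta_i\pm\theta_j$ with $i<j$, and also over the $\theta_i$ if $n$ is odd. The geodesic $e^{t\Omega}$ has two conjugate directions for each $\alpha$ such that $t\alpha$ is a positive multiple of $2\pi$. Its index with fixed ends is therefore [8, §§15, 21]
$$\iota(\Omega)=2\,\#\{(\alpha,m):m\in\mathbb Z,\ 0<2\pi m<\alpha\}.$$
We call $\Omega$ *nonresonant* if no $\alpha$ is a positive multiple of $2\pi$. Equivalently, $\exp$ has invertible derivative at $\Omega$.

**Proposition 5.**

*(a) Every extremal has index at least $\iota(\Omega)$. In particular, for $n\ge3$ and any $\epsilon,\sigma,P_0,P_1$, a locally optimal path satisfies*
$$\theta_1+\theta_2\le2\pi.\tag{12}$$

*(b) A nonresonant $\Omega$ is an extremal exactly when it is critical for $\Phi$. Its index is then $\iota(\Omega)+\operatorname{ind}\operatorname{Hess}\Phi(\Omega)$, and it is nondegenerate exactly when $\operatorname{Hess}\Phi(\Omega)$ is.*

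*Proof.* For (a), restrict the Hessian of $G$ to variations that fix $R_1$. For $n\ge3$, the largest $\alpha$ is $\theta_1+\theta_2$.

For (b), put $\mathcal L\zeta=e^{-\Omega}d\exp_\Omega(\zeta)$. Then $\langle\Omega,\mathcal L\zeta\rangle=\langle\Omega,\zeta\rangle$, so
$$d\Phi(\zeta)=\langle2\beta\Omega-\mu(e^\Omega),\mathcal L\zeta\rangle .$$
Since $\mathcal L$ is invertible, the first claim follows. Every variation of $e^{t\Omega}$ is uniquely the sum of a field vanishing at both ends and a Jacobi field obtained by varying $\Omega$. These two subspaces are orthogonal for the Hessian of $G$. On the first, the Hessian is nondegenerate of index $\iota(\Omega)$. On the second, it is $\operatorname{Hess}\Phi$. ∎

## IV. The number of locally optimal paths

In this section the spectra are simple. We consider two regimes.

- **(A)** The endpoints are fixed and $\tau\to0$. The noise level may vary.
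- **(B)** The data $\epsilon,\sigma,P_0$ and $P_1\ge I$ are fixed, the terminal covariance is $P_1^\lambda$, and $\lambda\to\infty$.

*Eventually* means for all sufficiently small $\tau$ in (A), and for all sufficiently large $\lambda$ in (B).

The $2^{n-1}$ rotations $UD$, with $D=\operatorname{diag}(\pm1)$ of determinant one, carry the principal axes of $P_0$ to those of $P_1$ in order of variance. We call them *aligning rotations*.

**Proposition 6.** *Let $n\ge3$, and suppose that $\phi_1>\phi_2$ for every aligning rotation. In either regime there are eventually exactly $2^n$ locally optimal paths, all nondegenerate.*

*Each aligning rotation contributes two of them. In the limit, their matrices $\Omega$ turn its $\phi_1$-plane through $\phi_1$ and through $\phi_1-2\pi$, respectively. On the orthogonal complement of that plane, both limits equal its principal logarithm.*

*Proof.* It suffices to show that every sequence in either regime has a subsequence along which the conclusion eventually holds. Let $\kappa=1+\sigma^4$ in (A) and $\kappa=1/\lambda$ in (B), so that $\kappa\beta\to0$. By Propositions 2 and 3, we may assume that $\kappa F$ converges in $C^2$, up to constants, to a sorting function $\bar F$. Two facts follow, for any $n\ge2$.

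(i) If extremals accumulate at $\Omega_0$, then $e^{\Omega_0}$ is critical for $\bar F$. This follows on multiplying (11) by $\kappa$.

(ii) Let $\Omega_0$ be a nonresonant logarithm of a critical point $C$. A small fixed ball about $\Omega_0$ eventually contains exactly one extremal, which is nondegenerate of index $\iota(\Omega_0)+\operatorname{inv}(C)$. Indeed, $\kappa\Phi\to\bar F\circ\exp$ locally in $C^2$ up to constants. The point $\Omega_0$ is a nondegenerate critical point of the limit, and $\iota$ is constant near it. So Proposition 5(b) applies.

By (12), the locally optimal $\Omega$ stay bounded. Let $\Omega_0$ be an accumulation point and put $C=e^{\Omega_0}$. The second derivative of $\kappa G$ along the variation $e^{t\Omega}e^{st\eta}$ is nonnegative and tends to $\operatorname{Hess}\bar F(\eta)$ at $C$. Hence $\operatorname{inv}(C)=0$, and $C$ is aligning.

The angles of $\Omega_0$ satisfy (12). So $\theta_2\le\pi$ and $\min(\theta_1,2\pi-\theta_1)\ge\theta_2$. The angles of $C$ are therefore
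$$\phi_1=\min(\theta_1,2\pi-\theta_1),\qquad\phi_j=\theta_j\quad(j\ge2).$$
Since $\phi_1>\phi_2$, the $\phi_1$-plane is determined by $C$, and the other angles are less than $\pi$. Thus $\Omega_0$ is one of the two logarithms in the statement.

Conversely, both logarithms satisfy (12) strictly. They are nonresonant and have $\iota=0$. By (ii), each yields exactly one extremal. It is nondegenerate of index zero, and hence a strict local minimum. The total is $2\cdot2^{n-1}$. ∎

**Remark.** The second logarithm has $\theta_1+\theta_2=2\pi-(\phi_1-\phi_2)$. Hence the constant in (12) cannot be lowered.

Let $e_1,\dots,e_r$ be the exponents of $SO(n)$. They are $1,3,\dots,2r-1$ for odd $n$, and $1,3,\dots,2r-3$ together with $r-1$ for even $n$.

**Proposition 7.** *Let $n\ge3$, and suppose that all the rotations $US$ are regular. This holds for $U$ in an open set of full measure. Fix $j\ge0$. In either regime, the number of extremals of index $j$ is eventually the coefficient of $q^j$ in*
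$$2^n\,\prod_{k=1}^n\frac{1-q^k}{1-q}\;\prod_{i=1}^r\frac1{1-q^{2e_i}}.\tag{13}$$

*Proof.* Since $\iota(\Omega)\ge\theta_1/\pi-2$, the extremals of index $j$ stay bounded. The logarithms of a regular rotation are nonresonant and form a closed discrete set. By (i) and (ii), the desired number is eventually the coefficient of $q^j$ in
$$\sum_{C=US}q^{\operatorname{inv}(C)}\sum_{e^{\Omega_0}=C}q^{\iota(\Omega_0)}.$$
We use Bott's theorem [9]: in a compact simply connected Lie group with exponents $e_i$, the geodesics from the identity to a regular element have index generating series $\prod_i(1-q^{2e_i})^{-1}$. Each $C$ has two lifts to $\operatorname{Spin}(n)$, so the inner sum is twice this product.

Each permutation occurs for $2^{n-1}$ rotations $C$. The generating polynomial of permutations by inversions is $\prod_k(1-q^k)/(1-q)$. Multiplying these factors gives (13). ∎

For $n=3$, the series is $8+16q+24q^2+24q^3+\cdots$.

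## V. The number of all extremals

### A. Growth for small weights

A *branch* is a connected component of the solution set of (11), and $N$ denotes the number of branches. For fixed $\epsilon,\sigma,P_0$ and almost every $P_1$, each branch is a single extremal, by Sard's theorem applied to the shooting map.

Identify $\mathbb R^r$ with the skew matrices having diagonal blocks $y_jJ$, where $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Let $\mathfrak t_+\subset\mathbb R^r$ be a closed Weyl chamber. Every skew matrix is $SO(n)$-conjugate to exactly one of its points, and regular matrices correspond to interior points. Define
$$\nu(y)=\#\{R\in SO(n):\ \mu(R)\text{ commutes with }R\text{ and is conjugate to }y\}.$$

**Proposition 8.** *The constants $c_1,c_2>0$ below depend only on $P_0$ and $P_1$.*

*(a) For any endpoints, $N\le c_1(1+\tau^{-r})$. If $n\ge3$, at most $c_1$ branches contain a locally optimal path.*

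*(b) If the spectra are simple and $U$ is regular, then $N\ge c_2(1+\tau^{-r})$.*

*(c) Fix $\sigma$ and two simple spectra. For almost every $U$,*
$$\lim_{\epsilon\to0}(4\pi\epsilon)^rN=\int_{\mathfrak t_+}\nu(y)\,dy\in(0,\infty).\tag{14}$$

*(d) Let $n=2$, with $\sigma$ fixed and simple spectra. Then (14) holds for every $U$, and the number of locally optimal paths is $N/2+O(1)$.*

*Proof.* Put $\bar\mu=(1+\sigma^4)\mu$, so that (11) reads $2\tau\Omega=\bar\mu(e^\Omega)$. By Propositions 1 and 3(a), $\bar\mu$ is bounded and globally subanalytic in $(R,\sigma)$. We use three standard properties of globally subanalytic families [10]: a uniform bound on the number of components of the fibers, the fiber dimension formula, and $C^1$ cell decomposition.

(a) For $m\in\mathbb Z^r$, the *box* $m$ consists of the matrices $g(2\pi m+\vartheta)g'$ with $g\in SO(n)$ and $\vartheta\in[0,2\pi]^r$. On this box, (11) becomes
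$$\bar\mu(ge^\vartheta g')=g(y+2\tau\vartheta)g',\qquad y=4\pi\tau m .$$
Regard $y,\tau,\sigma$ as real parameters. The solutions $(g,\vartheta)$ then form a globally subanalytic family. So the solutions in one box have a uniformly bounded number of components.

Every solution has $|\Omega|=O(1/\tau)$, so $O(1+\tau^{-r})$ boxes contain them all. For $n\ge3$, inequality (12) confines the locally optimal solutions to a fixed number of boxes.

(b) Near the regular rotation $U$ we can write $R=g(R)e^{\vartheta(R)}g(R)'$ with smooth $g$ and $\vartheta$. The branches of the logarithm
$$\log_mR=g(R)\big(\vartheta(R)+2\pi m\big)g(R)'$$
have $C^1$ norm $O(1+|m|)$. By Propositions 2 and 3(a), $\bar\mu$ has a local inverse $\rho$ with $\rho(0)=U$. Its domain contains a fixed ball, and its Lipschitz constant is bounded, uniformly in $\sigma\in[0,\infty]$.

If $\tau(1+|m|)$ is small enough, the map $\xi\mapsto2\tau\log_m\rho(\xi)$ contracts a fixed closed ball into its interior. Its fixed point gives the extremal $\Omega=\xi/(2\tau)$. This extremal is isolated, because $\log_m$ inverts $\exp$ near it. Different $m$ give different extremals. Since $N\ge1$ always, (b) follows.

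(c) For fixed spectra, $\mu(R)$ depends only on $W=U'R$. Consider the pairs $(W,R)$ for which this skew matrix is regular and commutes with $R$. The centralizer of a regular skew matrix is a maximal torus, so these pairs form a set of dimension at most $\dim SO(n)+r$. Apply the fiber dimension formula to $(W,R)\mapsto U=RW'$. For almost every $U$, the set
$$\mathcal C=\{R:\ \mu(R)\text{ is regular and commutes with }R\}$$
has dimension at most $r$. Fix such a $U$ that is also regular.

Map $R\in\mathcal C$ to the point $y\in\mathfrak t_+$ conjugate to $\mu(R)$. There is a closed subanalytic set $\mathcal Z$ of dimension less than $r$, containing the walls of $\mathfrak t_+$, with the following property. Locally outside $\mathcal Z$, the fiber consists of finitely many $C^1$ functions $R_l(y)$. Their number $\nu(y)$ is bounded and has bounded support.

Write $\mu(R_l(y))=gyg'$. Then $g'R_l(y)g=e^{\vartheta_l(y)}$ for a locally $C^1$ function $\vartheta_l$. Every solution of (11) has $e^\Omega$ commuting with $\mu(e^\Omega)$. Hence the solutions with $2\beta\Omega$ conjugate to some $y\notin\mathcal Z$ correspond exactly to the pairs $(y,l)$ with
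$$y-2\beta\vartheta_l(y)\in4\pi\beta\,\mathbb Z^r .$$

On a small closed cube $B$ disjoint from $\mathcal Z$, the left side tends to the identity in $C^1$. Each $l$ therefore contributes $(\operatorname{vol}B+o(1))(4\pi\beta)^{-r}$ isolated solutions.

Finitely many such cubes, with disjoint interiors, cover the relevant bounded part of $\mathfrak t_+$ up to a set of arbitrarily small Jordan content $\delta$. The remainder corresponds to $O(\delta\beta^{-r})$ boxes for small $\beta$. By (a), it contributes $O(\delta\beta^{-r})$ branches. Letting $\beta\to0$ and then $\delta\to0$ proves (14). The limit is positive by (b).

(d) For $n=2$ we have $\mathcal C=SO(2)$, so the proof of (c) applies to every $U$. Write $\mu(e^{\theta J})=u(\theta)J$. The function $u$ is analytic, periodic and nonconstant, and $\frac{d}{d\theta}\Phi(\theta J)=2(2\beta\theta-u(\theta))$.

Every $\Omega$ is nonresonant with $\iota=0$. A degenerate extremal thus satisfies $du/d\theta=2\beta$ and $u(\theta)=2\beta\theta$. The first equation has a bounded number of solutions modulo $2\pi$. The second selects at most one $\theta$ from each class. So all but $O(1)$ extremals are nondegenerate. Consecutive nondegenerate critical points of $\Phi$ alternate between minima and maxima, which proves (d). ∎

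### B. Uniqueness for strong noise

For $i=0,1$, let $m_i=\|P_i\|$, let $w_i=\lambda_{\max}(P_i)-\lambda_{\min}(P_i)$, and put $\chi_i=w_i/\sqrt{\lambda_{\max}(P_i)\lambda_{\min}(P_i)}$. For given spectra, let $\epsilon_*(\sigma)$ be the infimum of the $\epsilon_0\ge0$ such that the extremal is unique for all $\epsilon>\epsilon_0$ and all $U$.

**Proposition 9.** *For any $n$ and any endpoints, the extremal is unique, and hence globally optimal, if*
$$\frac{\epsilon}{1+\epsilon}\Big(1+\frac{\sigma^4}{\pi^2m_0m_1}\Big)>\frac{\chi_0\chi_1}4.\tag{15}$$
*Moreover,*
$$\lim_{\sigma\to\infty}\sigma^4\epsilon_*(\sigma)=\frac{\pi^2}4\,w_0w_1.\tag{16}$$

*Proof.* The exponential is $1$-Lipschitz on skew matrices. By the contraction principle, (11) has a unique solution whenever $\sup\|d\mu\|<2\beta$.

Assume first that $\sigma>0$. Let $p_t$ be the scalar solution of (6) from $m_0$ to $m_1$. We claim that $\|Q_t\|\le p_t$. Otherwise $\log(\boldsymbol v'Q_t\boldsymbol v/p_t)$ has a positive maximum over $t$ and unit vectors $\boldsymbol v$. It is attained at an interior time and a top eigenvector. By (7), its second derivative in $t$ is at least $\sigma^4(p_t^{-2}-\|Q_t\|^{-2})>0$, a contradiction.

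Let $Y$ be a Jacobi field along $Q_t$ with $Y(0)=0$. By (8), its Fisher–Rao length $h$ satisfies $\ddot h\ge2\sigma^4p_t^{-2}h$. Sturm comparison gives $h(1)\ge\psi(1)\dot h(0)$, where
$$\ddot\psi=2\sigma^4p_t^{-2}\psi,\qquad\psi(0)=0,\qquad\dot\psi(0)=1.$$

The scalar equation implies $\ddot p=-\omega^2p$ and $\dot p^2+\omega^2p^2=\sigma^4$ for a real constant $\omega^2$. Positivity on $[0,1]$ forces $\omega^2<\pi^2$. With $z=\dot p/p$, both $z$ and $1-tz$ solve the equation for $\psi$. Therefore $\psi=(z_0(1-tz)-z)/\omega^2$, and
$$\psi(1)=1+\frac{\sigma^4}{m_0m_1}\int_0^1s\,\frac{\sin\omega s}{\omega}\,ds\ \ge\ 1+\frac{\sigma^4}{\pi^2m_0m_1}.$$
Here $\omega$ may be imaginary, and $\omega=0$ follows by continuity. For $\sigma=0$, the comparison holds with $\psi(1)=1$.

Now vary $R$ in the direction $\eta$. The resulting Jacobi field has $h(1)=|[Q_1,\eta]|_{Q_1}\le\chi_1|\eta|$. For every skew $\zeta$,
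$$\langle d\mu(\eta),\zeta\rangle=-\tfrac12\big\langle\nabla_tY(0),[P_0,\zeta]\big\rangle_{P_0}.$$
Hence $\|d\mu\|\le\chi_0\chi_1/(2\psi(1))$, which proves (15).

By Proposition 3(a), $\sigma^4\|d\mu\|\le\frac{\pi^2}2w_0w_1+o(1)$ uniformly in $R$ and $U$. This gives the upper bound in (16).

For the lower bound, assume $w_0w_1>0$ and choose $P_1$ diagonal with increasing entries. Then $\Omega=0$ is an extremal. By (10), the Hessian of $\Phi$ in the $(1,n)$ plane is $2\beta-k_{1n}w_0w_1$. By Proposition 3(a), $\sigma^4k_{1n}\to\pi^2/2$. When this Hessian is negative, the global minimizer is a second extremal. ∎

## VI. Example

### A. Two variables

The endpoints used in [1] are $P_0=\operatorname{diag}(1,0.3)$ and $P_1=\operatorname{diag}(0.3,1)$. The aligning rotations are the two quarter turns. Their logarithms are $\pm\frac{(2k+1)\pi}2J$ with $k\ge0$, the family listed there.

By fact (ii) in the proof of Proposition 6, each member continues to a locally optimal path for small $\epsilon$, at any fixed noise level. By Proposition 8(d), the number of locally optimal paths is asymptotic to $\operatorname{TV}(u)/(8\pi\epsilon)$. Here $\operatorname{TV}(u)$ is the total variation of $u$ on $[0,2\pi]$.

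At the value $\sigma=0.5$ used in [1], condition (15) holds for $\epsilon\ge0.69$. In that range the diagonal path is the only extremal.

### B. Adding a third variable

Append an uncorrelated variable with the same variance $v\notin\{0.3,1\}$ at both ends. The aligning rotations are now the two quarter turns about $\boldsymbol e_3$ and the half turns about $\boldsymbol e_1\pm\boldsymbol e_2$. For small $\tau$, Proposition 6 leaves exactly eight locally optimal paths. In the limit they are:

- the turns through $\pm\pi/2$ and $\pm3\pi/2$ about $\boldsymbol e_3$;
- the turns through $\pm\pi$ about each of $\boldsymbol e_1\pm\boldsymbol e_2$.

Each planar branch with $k\ge2$ is still an extremal, but for small $\tau$ it has index $2\lfloor k/2\rfloor$. One extra variable, which need not change between the endpoints, turns all of these paths into saddles.

## VII. Discussion and conclusion

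We have counted the extremals of Ning's weighted-least-squares problem. The difference between $n=2$ and $n\ge3$ comes from the rotation group. In the plane, each winding number can support a local minimum. In higher dimensions two full turns can be undone, as in Dirac's belt trick. The $2^n$ local minima that remain correspond to the lifts of the aligning rotations to $\operatorname{Spin}(n)$. In particular, [1, Prop. 4] should be read as a stationarity condition, since many solutions of (3) are not even locally optimal.

The closest earlier work is [1] and its noiseless companion [2]. The latter proves existence and uniqueness when $|(1+\epsilon)/\epsilon|$ is sufficiently small, and observes numerically that two branches merge. The noiseless extremals are projections of the geodesics on $GL(n)$ studied in [11]. The $2^{n-1}n!$ matchings of principal axes also occur in scaling-rotation geometry [12], [13], where the emphasis is on global minimizers for a different cost. Related nonconvex costs on the system matrix appear in [14]. Our sorting functions are modeled on [4] and [6], and the last factor of (13) is due to Bott [9].

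The exact counts of Section IV require simple spectra and the stated conditions on $U$, and their thresholds are not explicit. Repeated eigenvalues and intermediate parameter values are covered only by the bounds of Sections III and V.
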